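\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{propi}{Proposition i}
\newtheorem*{propii}{Proposition ii}
\newtheorem*{propiii}{Proposition iii}
\newtheorem*{propiv}{Proposition iv}
\theoremstyle{definition}\newtheorem*{defi}{Definition}
\theoremstyle{remark}\newtheorem{obs}{Remark}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The optimal number of nodes of Markov chain schemes for monotone control problems with Lipschitz data and large discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

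\begin{abstract}
We determine how many nodes a fully discrete scheme needs to approximate the value function of a discounted control problem with nondecreasing scalar controls. The state space is the torus of dimension $\nu$, the data are Lipschitz, and the discount exceeds the Lipschitz constant of the dynamics. A scheme is any finite controlled Markov chain that evaluates the running cost at its nodes. It may depend on the dynamics but not on the cost, and it is not assumed to be consistent or local.

In the worst case over the data, accuracy $\eps$ requires a number of nodes of order $\eps^{-(4\nu+2)/3}$. This number suffices up to a logarithmic factor, and up to a constant factor if the speed is bounded below. The known estimate for the semi-Lagrangian scheme gives $\eps^{-(3\nu+2)/2}$.

The optimal exponent is attained by a sequence of stopping problems on piecewise sheared meshes. For the planar system $\dot y=(1,\alpha)$, no scheme of this class is of first order uniformly over Lipschitz costs.
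\end{abstract}

\section{Introduction}

We look for the smallest fully discrete approximation of the infinite horizon control problem with monotone controls \cite{BJ,Ba}. Our starting point is the work of Philipp, Aragone and Parente \cite{PAP}.

The state lies in $\Omega=\RR^\nu/\ZZ^\nu$ and solves
\begin{equation}
\dot y(s)=g(y(s),\alpha(s)),\qquad y(0)=x. \label{dyn}
\end{equation}
Let $\mathcal A(a)$ be the set of nondecreasing functions $\alpha:[0,\infty)\to[a,1]$. For a discount $\lambda>0$ and a running cost $f$, the value function is
\begin{equation}
u_f(x,a)=\inf_{\alpha\in\mathcal A(a)}\int_0^\infty e^{-\lambda s}f(y(s),\alpha(s))\,ds. \label{val}
\end{equation}
We write $q=(x,a)$ for the points of $Q=\Omega\times[0,1]$, and call $a$ the level of $q$. The dynamics satisfies
\begin{equation}
|g(x,a)-g(x',a')|\le L_g\big(|x-x'|+|a-a'|\big),\qquad |g(x,a)|\le M_g. \label{hg}
\end{equation}
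The cost $f$ is Lipschitz, and $\|f\|$ denotes the larger of its supremum norm and its Lipschitz constant.

We use the following classical facts (see \cite{Ba,PAP}). The function $u_f$ satisfies the dynamic programming principle and is nondecreasing in $a$. It is H\"older continuous with constant $C\|f\|$ and exponent $\gamma$, where $\gamma=1$ if $\lambda>L_g$, $\gamma=\lambda/L_g$ if $\lambda<L_g$, and $\gamma<1$ is arbitrary if $\lambda=L_g$. By Helly's theorem, the infimum in \eqref{val} is attained by a right continuous control. The associated Hamilton--Jacobi--Bellman equation is
\[
\min\big(g\cdot\nabla_xu+f-\lambda u,\ \partial_au\big)=0 .
\]

\subsection{Discretization in time and state space}

The scheme of \cite{PAP} has step $h$ in time and in the level, and uses linear finite elements of size $k$ in $\Omega$. It builds on the time discretization of \cite{APP} and belongs to the semi-Lagrangian family \cite{Fa}. Its error is at most $C(h+k/\sqrt h)^\gamma$. The best choice $h\approx k^{2/3}$ gives $Ck^{2\gamma/3}$, and this order is stated in \cite{PAP} to be optimal for the scheme. As there are about $h^{-1}k^{-\nu}$ nodes, for $\gamma=1$ the estimate guarantees accuracy $\eps$ with $\eps^{-(3\nu+2)/2}$ nodes. A first order scheme would need only $\eps^{-(\nu+1)}$.

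The term $k/\sqrt h$ measures numerical diffusion, as does the order $1/2$ of Crandall and Lions \cite{CL}. For unrestricted controls, bounds linear in $h$ and $k$ are given in \cite{FN,AM}. They involve, respectively, a Lipschitz constant of the computed controls and the oscillation of the control in time. The sharpness results known to us concern prescribed meshes; see for instance \cite{Sa,CK}, and \cite{Re} for a related obstruction for diffusions. They do not exclude a better mesh. Indeed, for a constant velocity a mesh aligned with the flow has no numerical diffusion. We therefore ask how much can be gained when the nodes, the time steps and the interpolation are all free.

\subsection{Fully discrete schemes on arbitrary meshes}

We use controlled Markov chains as in \cite{KD}, but without any consistency condition.

\begin{defi}
A \emph{scheme} consists of a finite set $\mathcal Z$ of nodes and, for each node $z$, a position $q(z)=(x(z),a(z))\in Q$ and a finite nonempty set $\mathcal B(z)$ of actions. An action is a pair $(\tau,p)$, where $0\le\tau\le1/\lambda$ and $p$ is a probability on $\mathcal Z$. The transitions that are possible with $\tau=0$ must form an acyclic graph. The discrete value function $V_f$ is the solution of
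\begin{equation}
V_f(z)=\min_{(\tau,p)\in\mathcal B(z)}\Big\{\tau f(z)+(1-\lambda\tau)\sum_{z'}p(z')V_f(z')\Big\}, \label{sch}
\end{equation}
where $f(z)$ stands for $f(q(z))$. The scheme has \emph{accuracy} $\eps$ if each point of $Q$ is within $\eps$ of a node, and
\[
\max_z|V_f(z)-u_f(z)|\le\eps\|f\|\qquad\text{for all Lipschitz }f .
\]
We denote by $N_g(\eps)$ the least number of nodes of a scheme of accuracy $\eps$.
\end{defi}

Among any $|\mathcal Z|$ consecutive transitions, one has $\tau>0$. Hence a power of the operator in \eqref{sch} is a contraction, and $V_f$ is well defined. Different nodes may share a position, and there is no limit on the number of actions or on the width of the stencils. The class contains the scheme of \cite{PAP} on any triangulation, and the upwind difference schemes.

\begin{obs}
A problem posed in a bounded convex invariant domain $\Omega_0\subset\RR^\nu$ can be embedded in our setting. Rescale so that $\Omega_0\subset[0,\frac12]^\nu$, and let $\Pi(x)$ be the projection onto $\overline\Omega_0$ of the vector $(\dist(x_i,\ZZ))_i$. This map is $1$-Lipschitz on the torus and fixes $\Omega_0$. Composing $f$ and $g$ with $\Pi$ preserves their constants and the value function on $\Omega_0$. Our error estimates thus apply to such problems, with some nodes outside $\Omega_0$.
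\end{obs}

\begin{obs}
The letters $c,C$ and the symbol $O(\cdot)$ refer to constants that depend only on $\nu,\lambda,\gamma,L_g,M_g$, and on a lower bound $m_g$ for $|g|$ when one is assumed.
\end{obs}

Our main result is Theorem \ref{main}. For $\lambda>L_g$, the worst case of $N_g(\eps)$ under \eqref{hg} is of order $\eps^{-\sigma}$, up to a logarithmic factor, where
\[
\sigma=\frac{4\nu+2}{3}.
\]

Three ideas in the proof come from elsewhere. Treating interpolation errors as a martingale is the point of view of \cite{KD,DL}. To deal with the zeros of $g$ we adapt the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. The averaging estimate in the lower bound is modelled on regularization by noise, as in Davie \cite{Da} and Catellier and Gubinelli \cite{CG}. The versions needed here are proved in full.

In Section 2 we construct the new scheme. In Section 3 we state the main result and prove an error estimate and a lower bound. In Section 4 we deduce the main result and discuss the parameters. Section 5 contains an example and Section 6 the conclusions.

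\section{The scheme on sheared meshes}

Let $h$ be small and such that $h^{-1/3}$ is an integer. Put
\begin{equation}
\delta=h^{2/3},\qquad k=h^{4/3},\qquad R=h|\log h|^2,\qquad\text{so that}\qquad k\delta=k^2/\delta=h^2. \label{par}
\end{equation}

\subsubsection*{Discretization elements}

The \emph{centers} are the points $\bar q=(\bar x,\bar a)$ of $Q$ whose coordinates are multiples of $\delta$. With $\rho=\sqrt{\nu+1}\,\delta$, each point of $Q$ is within $\rho/2$ of a center. Let $j(q)$ be the first index that maximizes $|g_j(q)|$. For a center $\bar q$, an index $j\in\{1,\dots,\nu\}$ and $x$ near $\bar x$, define
\[
\Xi_l^{\bar q,j}(x)=(x_l-\bar x_l)-\frac{g_l(\bar q)}{g_j(\bar q)}\,(x_j-\bar x_j),\qquad l\ne j,
\]
where the quotient is read as $0$ if $g_j(\bar q)=0$. The \emph{nodes} are the triples $z=(q,\bar q,j)$, with position $q=(x,a)\in Q$, such that
\[
|q-\bar q|\le2\rho,\qquad a\in h\ZZ,\qquad x_j\in h\ZZ,\qquad \Xi_l^{\bar q,j}(x)\in k\ZZ\quad(l\ne j).
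\]
For each pair $(\bar q,j)$ there are at most $C(\delta/h)^2(\delta/k)^{\nu-1}$ nodes. Hence
\begin{equation}
|\mathcal Z|\le Ch^{-2}k^{-(\nu-1)}=Ch^{-\sigma}. \label{count}
\end{equation}
Each point of $Q$ is within $Ch$ of a node.

\subsubsection*{Definition of the actions}

A node $z=(q,\bar q,j)$ has at most two actions. Each has a duration $\theta$, a target $q^*=(x^*,a^*)$ and an index $j'$ with $x^*_{j'}\in h\ZZ$. We take $\tau=(1-e^{-\lambda\theta})/\lambda$.
\begin{itemize}
\item \emph{Raise}, available if $a<1$. Here $\theta=0$, $q^*=(x,a+h)$ and $j'=j$.
\item \emph{Wait}. The target is $q^*=(x+\theta\tilde g(z),a)$, where $\theta=\theta(z)$ and $\tilde g(z)$ are as follows.

If $|g(q)|\le R$, then $\tilde g(z)=0$, $\theta=h/R$ and $j'=j$.

If $|g(q)|>R$, then $\tilde g(z)=g(q)$. We put $j'=j(\bar q)$ if $|g(\bar q)|\ge h^{1/3}$, and $j'=j(q)$ otherwise. The duration is determined by
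\[
h\le\theta|g_{j'}(q)|<2h,\qquad x_{j'}+\theta g_{j'}(q)\in h\ZZ .
\]
\end{itemize}
In the last case $|g_{j'}(q)|\ge c|g(q)|$, since $|g(q)-g(\bar q)|\le C\delta$ is much smaller than $h^{1/3}$. Therefore, at every node,
\begin{equation}
\theta(z)\ge ch,\qquad \theta(z)\big(|g(z)|+R\big)\le Ch,\qquad |\tilde g(z)-g(z)|\le R. \label{theta}
\end{equation}
In particular $\theta(z)\le1$.

The next node $z'=(q',\bar q',j')$ is obtained by interpolation. We keep $\bar q'=\bar q$ if $|q^*-\bar q|\le\rho$. Otherwise $\bar q'$ is a center nearest to $q^*$. Leaving $x^*_{j'}$ and $a^*$ fixed, we round each $\Xi_l^{\bar q',j'}(x^*)$ at random to one of its two neighbors in $k\ZZ$, in such a way that the mean is preserved. The law of $z'$ is the probability $p$ of the action. It has at most $2^{\nu-1}$ atoms. The rounding error $\xi=x(z')-x^*$ satisfies
\begin{equation}
\EE\xi=0,\qquad|\xi|^2\le\nu k^2,\qquad \EE|\xi|^2\le k\sum_{l\ne j'}\dist\big(\Xi_l^{\bar q',j'}(x^*),k\ZZ\big). \label{xi}
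\end{equation}

A \emph{policy} is a rule, possibly randomized, that selects each action from the past history.

\begin{lem}\label{noise}
Follow any policy, and stop after a bounded, nonanticipative number $n^*$ of transitions whose total duration is at most $2$. Let $S_n$ be the sum of the first $n$ rounding errors, and let $S^*=\max_{n\le n^*}|S_n|$. Then $\EE(S^*)^2\le Ch^2$.
\end{lem}

\begin{proof}
Define
\[
\Psi(q,\bar q,j)=2\nu k^2\Big(3\rho^{-2}|q-\bar q|^2+\mathbf 1_{\{j\ne j(\bar q)\}}\Big).
\]
Let $\ell=\theta$ for a wait and $\ell=h$ for a raise. We claim that each action satisfies
\begin{equation}
\EE|\xi|^2+\EE\Psi(z')\le\Psi(z)+Ch^2\ell. \label{amort}
\end{equation}
Since $|q^*-q|\le C\min(\ell,h)$, we have $\Psi(q^*,\bar q,j)\le\Psi(z)+Ck^2\ell/\delta$. Since $\EE\xi=0$ and $k/\rho$ is small, we have $\EE\Psi(z')\le\Psi(q^*,\bar q',j')+\EE|\xi|^2$. By \eqref{par}, it is enough to show that
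\[
2\EE|\xi|^2+\Psi(q^*,\bar q',j')\le\Psi(q^*,\bar q,j)+Ch^2\ell .
\]

If the center changes, the first term in the bracket of $\Psi$ drops by at least $9/4$ and the second grows by at most $1$. So $\Psi$ drops by at least $2\nu k^2\ge2\EE|\xi|^2$. Suppose now that the center is kept. For a raise, or a wait with $\tilde g=0$, we have $\xi=0$ and $j'=j$. The remaining waits are of three kinds.
\begin{itemize}
\item $|g(\bar q)|<h^{1/3}$. Then $\theta\ge\delta/2$, so $k^2\le2h^2\theta$. All the terms are $O(k^2)$.
\item $|g(\bar q)|\ge h^{1/3}$ and $j\ne j(\bar q)$. The indicator disappears, so $\Psi$ drops by $2\nu k^2$.
\item $|g(\bar q)|\ge h^{1/3}$ and $j=j(\bar q)$. The functions $\Xi_l^{\bar q,j}$ have bounded gradients, orthogonal to $g(\bar q)$. They change by $O(\theta\delta)$ from $x$ to $x^*$. By \eqref{xi}, $\EE|\xi|^2\le Ck\delta\theta=Ch^2\theta$.
\end{itemize}
This proves \eqref{amort}. Along the run, the sum of the numbers $\ell$ is at most $3$, and $0\le\Psi\le Ck^2$. Hence the expected sum of the $|\xi|^2$ is at most $Ch^2$. Doob's inequality for the martingale $S_n$ ends the proof.
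\end{proof}

\section{Main result. Optimal size of the fully discrete problem}

\begin{teo}\label{main}
Let $\nu\ge1$, $\lambda>L_g>0$, $M_g>m_g>0$ and $\sigma=(4\nu+2)/3$. Let $\mathcal G$ be the class of dynamics on $Q$ that satisfy \eqref{hg}, and let $\mathcal G_0$ be the subclass where $|g|\ge m_g$. For all small $\eps$,
\begin{align}
c\,\eps^{-\sigma}&\le\sup_{g\in\mathcal G_0}N_g(\eps)\le C\eps^{-\sigma}, \label{m1}\\
c\,\eps^{-\sigma}&\le\sup_{g\in\mathcal G}N_g(\eps)\le C\eps^{-\sigma}|\log\eps|^{2\sigma}. \label{m2}
\end{align}
The upper bounds are attained by the scheme of Section 2. Moreover, there is a single $g\in\mathcal G_0$ such that, for all small $\eps$,
\begin{equation}
N_g(\eps)\ge c\,\eps^{-\sigma}|\log\eps|^{-2(\nu-1)/3}. \label{m3}
\end{equation}
\end{teo}

The upper bounds will follow from Lemma \ref{upper} and the lower bounds from Lemma \ref{lower}.

\subsection{Preliminary results}

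\begin{lem}\label{upper}
Assume \eqref{hg} and $\|f\|\le1$. For small $h$, the scheme of Section 2 satisfies at every node
\begin{enumerate}
\item[(a)] $|V_f-u_f|\le Ch^\gamma$, for any $\lambda>0$, if $|g|\ge m_g>0$;
\item[(b)] $|V_f-u_f|\le Ch|\log h|^2$, if $\lambda>L_g$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $f$ and lift all paths to $\RR^\nu$. Put $\kappa=h$ in case (a) and $\kappa=R$ in case (b). In case (a), $\tilde g=g$ and $\theta\le Ch$.

Consider a run $z_0,\dots,z_{n^*}$ as in Lemma \ref{noise}. Let $t_n$ be the duration of its first $n$ transitions, and $t^*=t_{n^*}$. Set $(y_h,\alpha_h)=q(z_n)$ on $[t_n,t_{n+1})$ and $(y_h,\alpha_h)(t^*)=q(z_{n^*})$. Define
\[
\mathcal J=\int_0^{t^*}e^{-\lambda t}f(y_h,\alpha_h)\,dt+e^{-\lambda t^*}u(z_{n^*}).
\]
Iterating \eqref{sch} gives
\begin{equation}
V(z_0)\le\EE\mathcal J+\EE\big[e^{-\lambda t^*}(V-u)(z_{n^*})\big], \label{dpp}
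\end{equation}
with equality if minimizing actions are used. By \eqref{theta},
\begin{equation}
y_h(t)=x(z_0)+\int_0^tg(y_h,\alpha_h)\,ds+O(\kappa+S^*),\qquad0\le t\le t^*. \label{euler}
\end{equation}

\emph{Step 1: $V\ge u-C\kappa^\gamma$.} Use minimizing actions and stop when $t_n\ge1$. The control $\alpha_h$ is admissible. By \eqref{euler} and Gronwall's lemma, its exact trajectory is within $C(\kappa+S^*)$ of $y_h$. The dynamic programming principle and Lemma \ref{noise} give $\EE\mathcal J\ge u(z_0)-C\kappa^\gamma$. Thus
\[
(u-V)(z_0)\le C\kappa^\gamma+e^{-\lambda}\max(u-V)_+ ,
\]
and we take the maximum over $z_0$.

For the opposite inequality, \eqref{dpp} shows that it is enough to find, for each $z_0$, a run with
\begin{equation}
\EE\mathcal J\le u(z_0)+C\kappa^\gamma,\qquad\EE e^{-\lambda t^*}\le1-c. \label{goal}
\end{equation}
Let $(y,\alpha)$ be an optimal pair for $q(z_0)$, with $\alpha$ right continuous.

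\emph{Step 2: case (a).} At time $t_n$, raise to the level $h\lfloor\alpha(t_n)/h\rfloor$ and then wait. Stop when $t_n\ge1$. Then $\alpha_h\le\alpha$. Since $\alpha$ is monotone and $\theta\le Ch$, the two controls differ by at most $Ch$ in $L^1(0,t^*)$. By \eqref{euler}, $|y_h-y|\le C(h+S^*)$. The optimality of $\alpha$ and the monotonicity of $u$ in $a$ give \eqref{goal}.

\emph{Step 3: a bound on the reduced cost.} From now on we are in case (b). Waits may be long, so we follow the optimal path without keeping its timetable. Let $U(s)=u(y(s),\alpha(s))$. This is the cost of the tail of $\alpha$, so its right derivative is $-r(s)$, where
\[
r(s)=f(y(s),\alpha(s))-\lambda U(s).
\]
For $s'>s$, the control $\max(\alpha(s+\cdot),\alpha(s'))$ and the condition $\lambda>L_g$ show that
\[
0\le u(y(s),\alpha(s'))-U(s)\le C(s'-s)\big(\alpha(s')-\alpha(s)\big).
\]
Also $|U(s')-u(y(s),\alpha(s'))|\le C|y(s')-y(s)|$. Dividing by $s'-s$ and letting $s'\downarrow s$, we get
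\begin{equation}
|r(s)|\le C|g(y(s),\alpha(s))|. \label{red}
\end{equation}

\emph{Step 4: the policy.} Let $\eta=h^2$ and $s_i=i\eta$. Define the deterministic vectors
\[
v_i=\big(g(y(s_i),\alpha(s_i)),\,r(s_i)\big)\in\RR^{\nu+1},\qquad e_i=v_i/|v_i|,
\]
with $e_i=0$ if $v_i=0$. The functions sampled here have bounded variation on $[0,1]$, so
\begin{equation}
\sum_{j<i}\eta v_j=\big(y(s_i)-y(0),\,U(0)-U(s_i)\big)+O(\eta),\qquad i\le1/\eta. \label{riem}
\end{equation}
The run consists of stages $i=0,\dots,1/\eta-1$, and we keep a balance vector $B_i$, with $B_0=0$. In stage $i$ we raise to the level $h\lfloor\alpha(s_i)/h\rfloor$, arriving at a node $\zeta_i$. We then wait once with probability
\[
\frac{\eta}{\theta(\zeta_i)}\Big(1-\frac{B_i\cdot e_i}{2R}\Big),
\]
and otherwise do nothing. If $\vartheta_i\in\{0,\theta(\zeta_i)\}$ is the time spent, we put
\[
B_{i+1}=B_i+(\vartheta_i-\eta)v_i .
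\]
We stop as soon as $|S_n|>R$, or $|B_i|>R$, or $t_n\ge1$, or all the stages are completed. Until then the probability above lies in $[0,1]$. Let $I$ be the number of completed stages, and let $\zeta_I$ denote the last node.

For $i\le I$, \eqref{riem} and \eqref{theta} give
\[
|x(\zeta_i)-y(s_i)|\le|B_i|+CR+C\sum_{j<i}\vartheta_j\big(|x(\zeta_j)-y(s_j)|+R\big).
\]
By Gronwall's lemma, $|q(\zeta_i)-(y(s_i),\alpha(s_i))|\le CR$ for $i<I$. Then \eqref{red} and \eqref{theta} yield
\begin{equation}
\theta(\zeta_i)|v_i|\le C\theta(\zeta_i)\big(|g(\zeta_i)|+R\big)\le Ch,\qquad i<I. \label{short}
\end{equation}
In particular $|B_I|\le2R$, and so $|x(\zeta_I)-y(s_I)|\le CR$ as well.

Let $W$ be the continuous function of the elapsed time with $W(0)=U(0)$ and with slope $-r(s_i)$ during stage $i$. By \eqref{riem}, \eqref{short} and the bound on $B_i$, we have $W=U(s_i)+O(R)$ during that stage. Hence $f(y_h,\alpha_h)=\lambda W-\dot W+O(R)$. Moreover $a(\zeta_I)\le\alpha(s_I)$, so $u(\zeta_I)\le W(t^*)+CR$. Integrating, we obtain $\mathcal J\le W(0)+CR$. This is the first part of \eqref{goal}.

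\emph{Step 5: the run is not too short.} By Lemma \ref{noise}, $\PP(S^*>R)\le Ch^2/R^2$, which tends to $0$ with $h$. To control $B_i$, let $\hat\vartheta_i$ be $\vartheta_i$ minus its conditional mean given the history up to $\zeta_i$, and let $\hat\vartheta_i=0$ for $i\ge I$. For $i<I$,
\[
B_{i+1}=P_iB_i+\hat\vartheta_iv_i,\qquad P_i=\mathrm{Id}-b_ie_ie_i^{\top},\qquad b_i=\frac{\eta|v_i|}{2R}\le1 .
\]
Fix $m\le1/\eta$ and a unit vector $w_m$, and put $w_i=P_iw_{i+1}$ for $i<m$. These vectors are deterministic. On the event $m\le I$,
\[
w_m\cdot B_m=\sum_{i<m}\hat\vartheta_i\,v_i\cdot w_{i+1}.
\]
By \eqref{short}, the terms of this martingale are bounded by $Ch$, and their conditional variances are at most
\[
Ch\eta|v_i|(e_i\cdot w_{i+1})^2=2ChR\,b_i(e_i\cdot w_{i+1})^2\le2ChR\big(|w_{i+1}|^2-|w_i|^2\big).
\]
The sum of the variances is therefore $O(hR)$.

Freedman's inequality \cite{Fr} states that a martingale starting at $0$, with increments at most $b$ and total conditional variance at most $v$, exceeds $s$ with probability at most $\exp(-s^2/(2v+2bs))$. We apply it to each $m$ and each signed coordinate vector $w_m$, and get
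\[
\PP(|B_I|>R)\le Ch^{-2}e^{-cR/h}=Ch^{-2}e^{-c|\log h|^2}\longrightarrow0 .
\]
So for small $h$ we have $\PP(t^*\ge1)\ge1/3$ or $\PP(I=1/\eta)\ge1/3$. The conditional mean of $\vartheta_i$ is at least $\eta/2$ when $i<I$, whence $\EE t^*\ge\frac\eta2\EE I$. In both cases $\EE t^*\ge1/6$. As $t^*\le2$, the second part of \eqref{goal} follows.
\end{proof}

We turn to the lower bound. For $\nu\ge2$ and $G:[0,1]\to\RR^{\nu-1}$, define
\[
\omega_G(\delta)=\inf\Big\{\int_I|e\cdot G(a)-s|\,da\ :\ |e|=1,\ s\in\RR,\ I\subset[0,1]\text{ an interval of length }\delta\Big\}.
\]
This number measures how far the short arcs of the curve $G$ are from hyperplanes.

\begin{lem}\label{lower}
Let $\nu\ge2$, $\lambda>0$, and let $g(x,a)=(1,G(a))$ satisfy \eqref{hg}. Let $\eps,\delta\in(0,1]$ satisfy $\eps\sqrt\delta\le\omega_G(\delta)$. Consider a scheme such that
\begin{enumerate}
\item[(A1)] $V_f(z)\ge u_f(z)-\eps\|f\|$ for all $z$ and $f$;
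\item[(A2)] each point of $Q$ is within $\eps$ of a node $z$ with $V_f(z)\le u_f(z)+\eps\|f\|$ for all $f$.
\end{enumerate}
Then
\[
|\mathcal Z|\ge c\,\eps^{-(\nu+1)}\delta^{-(\nu-1)/2}.
\]
\end{lem}

Conditions (A1) and (A2) are weaker than accuracy $\eps$. They allow auxiliary nodes at which the controller has fewer choices, such as the intermediate points of a long step.

The proof needs four propositions. The first two show that every trajectory can be moved onto the nodes by a perturbation that behaves like a martingale of size $\eps$. The last two produce trajectories for which such a perturbation hardly changes the time spent near the nodes. We keep the hypotheses of the lemma and take $\eps$ small. Since $g$ does not depend on $x$, the function $u_f$ is Lipschitz with constant $C\|f\|$ for every $\lambda>0$.

\subsubsection*{Definition of the chain and of the corrected positions}

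When the action $(\tau_n,p_n)$ is chosen at $z_n$, the chain is killed with probability $\lambda\tau_n$, and otherwise moves according to $p_n$. A killed chain stays at its last node, with $\tau=0$ from then on. The number of steps before killing has finite mean. We write $\EE_n$ for the expectation given the history up to the choice of the action at $z_n$, and $\Delta X_n=X_{n+1}-X_n$. A policy has the occupation measure
\[
\mu(f)=\EE\sum_n\tau_nf(z_n),
\]
and $\lambda\mu$ is the law of the last node. The value $V_f(z_0)$ is the minimum of $\mu(f)$ over the policies, and is attained by a stationary deterministic one. In particular $V_f+V_{-f}\le0$.

For a smooth function $\varphi$ on $\Omega$, put $f_\varphi=\lambda\varphi-g\cdot\nabla\varphi$. With this running cost, every control started at $x$ costs exactly $\varphi(x)$. Fix a smooth map $\phi:\Omega\to\RR^\nu$ with $\phi(x)=x$ for $|x|\le1/3$.

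\begin{defi}
The \emph{corrected position} of a node $z$ is
\[
\hat x(z)=\big(V_{f_{\phi_1}}(z),\dots,V_{f_{\phi_\nu}}(z)\big)=(\hat t(z),\hat y(z))\in\RR\times\RR^{\nu-1}.
\]
Let $T=1/(16M_g)$. A \emph{test curve} is a curve $\Gamma(t)=(t,y(t),\alpha(t))$, $0\le t\le2T$, where $\alpha$ is nondecreasing and $2$-Lipschitz with values in $[0,\frac12]$, $\dot y=G(\alpha)$ and $|y(0)|\le1/8$.
\end{defi}

Test curves satisfy $|(t,y(t))|\le1/4$. From (A1), applied to $\pm f_{\phi_i}$, and from $V_f+V_{-f}\le0$, we get
\begin{equation}
|\hat x(z)-\phi(x(z))|\le C\eps. \label{hat}
\end{equation}
The next proposition says that an accurate scheme is consistent once the positions are corrected. Let $\bar n\le\infty$ be the first $n$ with $a(z_n)\ge3/4$. Put
\[
X_n=\hat x(z_n),\qquad\mu^-(f)=\EE\sum_{n<\bar n}\tau_nf(z_n),\qquad\mathcal LF=g\cdot\nabla(F\circ\phi).
\]

\begin{propi}
For each test curve $\Gamma$ there are a node $z_0$ within $\eps$ of $\Gamma(0)$ and a policy from $z_0$ such that
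\begin{gather}
\Big|\mu^-(f)-\int_0^{2T}e^{-\lambda t}f(\Gamma(t))\,dt\Big|\le C\eps\|f\|\qquad\text{for all }f, \label{occ}\\
\EE\sum_n|\Delta X_n|^2\le C\eps, \label{qv}\\
\EE\sum_n\big|\EE_n\Delta F(X_n)-\tau_n\mathcal LF(z_n)\big|\le C\eps. \label{ito}
\end{gather}
In \eqref{ito}, $F$ is any $C^{1,1}$ function, and $C$ also depends on its $C^{1,1}$ norm on a fixed ball containing the corrected positions.
\end{propi}

\begin{proof}
Let $\mu_\Gamma(f)$ be the cost of following $\Gamma$ up to time $2T$ and using the level $1$ afterwards. Take $z_0$ from (A2). For $\|f\|\le1$,
\[
V_f(z_0)\le u_f(\Gamma(0))+C\eps\le\mu_\Gamma(f)+C\eps .
\]
The set $\{\|f\|\le1\}$ is convex, symmetric and compact in the uniform norm. By the minimax theorem, some mixture of the finitely many stationary deterministic policies satisfies
\begin{equation}
|\mu(f)-\mu_\Gamma(f)|\le C\eps\|f\|\qquad\text{for all }f. \label{mm}
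\end{equation}
We use this policy.

Let $\psi(a)$ equal $1$ on $[0,\frac12]$, vanish on $[\frac34,1]$, and be affine in between. We have $u_{-\psi}=0$ at levels $a\ge3/4$. Hence (A1) at $z_{\bar n}$ gives $(\mu-\mu^-)(\psi)\le C\eps$. By \eqref{mm},
\[
\mu^-(1-\psi)\le\mu\big(\min(1-\psi,4-4a)\big)\le C\eps .
\]
So $\mu^-(f)=\mu(\psi f)+O(\eps\|f\|)$, and \eqref{occ} follows from \eqref{mm}.

By \eqref{sch}, as long as the chain is alive, the residual
\[
r_n^i=\tau_nf_{\phi_i}(z_n)+(1-\lambda\tau_n)\sum_{z'}p_n(z')\hat x_i(z')-\hat x_i(z_n)
\]
is nonnegative. Its expected sum telescopes to $\mu(f_{\phi_i})-\hat x_i(z_0)$, which is $O(\eps)$ by \eqref{mm} and \eqref{hat}. On the other hand,
\[
\EE_n\Delta X_n^i=r_n^i+\tau_n(g\cdot\nabla\phi_i)(z_n)+\lambda\tau_n(\hat x_i-\phi_i)(z_n).
\]
This proves \eqref{ito} when $F$ is a coordinate function. Next,
\begin{align*}
\EE\sum_n|\Delta X_n|^2&=\EE|X_\infty|^2-|X_0|^2-2\EE\sum_nX_n\cdot\EE_n\Delta X_n\\
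&=\mu\big(f_{|\phi|^2}\big)-|\phi(x(z_0))|^2+O(\eps),
\end{align*}
which is $O(\eps)$ by \eqref{mm}. This is \eqref{qv}. Taylor's formula, with \eqref{hat} and \eqref{qv}, gives \eqref{ito} for general $F$.
\end{proof}

For $K,r>0$, let $\mathcal N_K(r)$ be the union, over all nodes $z$, of the sheared boxes
\[
\Big\{(t,y,a):\ |t-\hat t(z)|\le K\eps,\ \ |a-a(z)|\le K\eps,\ \ \big|y-\hat y(z)-(t-\hat t(z))G(a(z))\big|\le r\Big\}.
\]
This set does not depend on the test curve, and
\begin{equation}
\operatorname{vol}\mathcal N_K(r)\le C|\mathcal Z|K^2\eps^2r^{\nu-1}. \label{vol}
\end{equation}

\begin{propii}
There is $K=K(\nu,\lambda,L_g,M_g)$ with the following property. For each test curve there is a random function $D:[0,T]\to\RR^{\nu-1}$, with $|D|\le K\eps$, such that
\begin{enumerate}
\item[(a)] almost surely, $(t,y(t)+D(t),\alpha(t))\in\mathcal N_K(K\eps^2)$ for all $t\in[0,T]$ outside a set of measure $T/8$;
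\item[(b)] $\EE\sum_i|D(t_{i+1})-D(t_i)|^2\le K\eps^2$ for every deterministic increasing sequence $(t_i)$ in $[0,T]$.
\end{enumerate}
\end{propii}

\begin{proof}
Use the policy of Proposition i and stop the chain at $\bar n$. Write $X_n^1=\hat t(z_n)$, and $X_{\bar n}=X_\infty$ when $\bar n=\infty$. On the event $\bar n=\infty$, the last node is distributed according to $\lambda\mu^-$. Let $\Lambda$ be a large constant, to be fixed below.

\emph{Step 1: the chain travels along the curve.} Let $\chi$ be a smooth function of the first coordinate, with values in $[0,1]$, equal to $1$ up to $3T/2$ and to $0$ from $2T$ on. By \eqref{ito} and \eqref{occ},
\begin{equation}
\EE\big[\chi(X^1_{\bar n});\ \bar n<\infty\big]=1+\mu^-(\mathcal L\chi-\lambda\chi\circ\phi)+O(\eps)=O(\eps). \label{exit}
\end{equation}
Also $\PP(\bar n<\infty)=1-\lambda\mu^-(1)=e^{-2\lambda T}+O(\eps)$. Hence the event
\[
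E_1=\{\bar n<\infty,\ X^1_{\bar n}>3T/2\}
\]
has probability $e^{-2\lambda T}+O(\eps)$.

\emph{Step 2: the deviation is nearly a martingale.} Extend $y$ to $\RR$ along its end tangents. Put
\[
F(t,w)=\chi(t)\big(w-y(t)\big),\qquad D_n=F(X_n).
\]
The $C^{1,1}$ norm of $F$ is bounded independently of $\Gamma$. The Lipschitz functions $|F\circ\phi|$ and $|\mathcal LF|$ vanish on $\Gamma$, so their integrals against $\mu^-$ are $O(\eps)$. With \eqref{ito} and \eqref{exit}, this gives
\[
\EE\sum_n|\EE_n\Delta D_n|\le C\eps,\qquad\EE|D_\infty|\le C\eps .
\]
Thus $M_n=D_n-\sum_{m<n}\EE_m\Delta D_m$ is a uniformly integrable martingale with $\EE|M_\infty|\le C\eps$. By the inequalities of Doob and Markov, the event
\[
E_2=\Big\{\sup_n|M_n|\le\Lambda\eps,\quad\sum_n|\EE_n\Delta D_n|\le\Lambda\eps\Big\}
\]
has probability at least $1-C/\Lambda$.

Let $\Phi(w)=(\eps^2+|w|^2)^{1/2}$. For stopping times $m_0\le m_1\le\cdots$, possibly infinite, optional sampling gives
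\[
\EE\sum_i\Big[\Phi(M_{m_{i+1}})-\Phi(M_{m_i})-\nabla\Phi(M_{m_i})\cdot(M_{m_{i+1}}-M_{m_i})\Big]\le\EE\Phi(M_\infty)\le C\eps .
\]
Each term is nonnegative, and the Hessian of $\Phi$ is at least $c/(\Lambda^3\eps)$ on the ball of radius $\Lambda\eps$. Therefore
\begin{equation}
\EE\Big[\sum_i|D_{m_{i+1}}-D_{m_i}|^2;\ E_2\Big]\le C\Lambda^3\eps^2. \label{sq}
\end{equation}

\emph{Step 3: the chain leaves few gaps.} Call $n<\bar n$ \emph{good} if $q(z_n)$ is within $\Lambda\eps$ of $\Gamma$. The index $n_0=0$ is good. Let $n_{j+1}$ be the first good index after $n_j$, or $\bar n$ if there is none. Write
\[
X^1_{n_{j+1}}-X^1_{n_j}=A_j+A'_j,\qquad A'_j=\sum_{n_j<n<n_{j+1}}\EE_n\Delta X_n^1 .
\]
Here $A_j$ is one increment of $X^1$ plus a sum of martingale differences. By orthogonality and \eqref{qv}, $\EE\sum A_j^2\le C\eps$. By \eqref{occ}, the nodes farther than $\Lambda\eps$ from $\Gamma$ have $\mu^-$-measure at most $C/\Lambda$. So \eqref{ito} gives $\EE\sum|A'_j|\le C/\Lambda+C\eps$. If $|A_j+A'_j|>\Lambda\eps$, then
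\[
|A_j+A'_j|\le\frac{4A_j^2}{\Lambda\eps}+2|A'_j| .
\]
Let $E_3$ be the event that the jumps $|A_j+A'_j|$ exceeding $\Lambda\eps$ add up to at most $T/8$. Its probability is at least $1-C/\Lambda-C\eps$.

\emph{Step 4: conclusion.} Fix $\Lambda$ so large that $X^1_0\le\Lambda\eps$ and that $E=E_1\cap E_2\cap E_3$ has probability at least $\frac12e^{-2\lambda T}$ for small $\eps$. Let $n(t)$ be the first good index with $X_n^1\ge t$, or $\infty$ if there is none. Put $D(t)=D_{n(t)}$, and condition on $E$. Then $|D|\le2\Lambda\eps$. The $n(t)$ are stopping times, nondecreasing in $t$, so (b) follows from \eqref{sq}.

On $E$, for all $t\in[0,T]$ outside a set of measure $T/8$, the index $n(t)$ is finite and the node $z=z_{n(t)}$ satisfies $t\le\hat t(z)\le t+\Lambda\eps$. Since $z$ is within $\Lambda\eps$ of $\Gamma$, \eqref{hat} gives $|a(z)-\alpha(s)|\le C\Lambda\eps$ for $t\le s\le\hat t(z)$. Finally $D(t)=\hat y(z)-y(\hat t(z))$, so
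\[
y(t)+D(t)=\hat y(z)+(t-\hat t(z))G(a(z))+O(\Lambda^2\eps^2).
\]
This proves (a).
\end{proof}

The third proposition does not involve the scheme. Let $n=2^L$ and $H\ge1$. A sequence $d=(d_0,\dots,d_n)$ in $\RR^{\nu-1}$ is called \emph{$H$-regular} if $|d_0|\le H\sqrt n$ and
\[
\sum_{0\le i<n/2^l}\big|d_{(i+1)2^l}-d_{i2^l}\big|^2\le H^2(l+1)^2\,n,\qquad0\le l\le L .
\]
For $0\le j<n$, let $d_j^{\,l}$ be obtained from $d_{2^l\lfloor j/2^l\rfloor}$ by rounding each coordinate down to a multiple of $2^{3l/5}$.

\begin{propiii}
There is $l_0=l_0(\nu,H)$ such that for every $L\ge l_0$ there is a random sequence $Y_0,\dots,Y_n$ in $\RR^{\nu-1}$, with $|Y_0|\le n$ and $|Y_{j+1}-Y_j|\le1$, that has the following property. For any Borel functions $b_j:\RR^{\nu-1}\to[0,1]$, with probability at least $3/4$,
\[
\Big|\frac1n\sum_{j<n}b_j\big(Y_j+d_j^{\,l_0}\big)-\frac1n\sum_{j<n}b_j(Y_j)\Big|\le\frac18\qquad\text{for all $H$-regular }d .
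\]
\end{propiii}

\begin{proof}
In this proof the constants depend only on $\nu$. For $l_0\le l\le L$ write $m=2^l$. We take $l_0$ so large that $H(l+1)\sqrt m\le m^{3/5}$ for $l\ge l_0$.

At the multiples of $m^{4/5}$, place independent vectors that are uniform in $[-m^{7/10},m^{7/10}]^{\nu-1}$. Let $Y^l$ be their piecewise linear interpolant. Take the $Y^l$ independent, and put $Y_j=\sum_{l=l_0}^LY^l(j)$. The slope of $Y^l$ is at most $Cm^{-1/10}$, so the bounds on $Y$ hold for large $l_0$.

Put $d^{\,L+1}=0$ and $\Sigma(w)=n^{-1}\sum_{j<n}b_j(Y_j+w_j)$. We estimate $\Sigma(d^{\,l})-\Sigma(d^{\,l+1})$ for one $l$. The sequence $m^{-3/5}d^{\,l}$ is described by $n/m$ integer vectors $P_i$. Regularity and the Cauchy--Schwarz inequality give
\begin{equation}
|P_0|+\sum_i|P_{i+1}-P_i|\le C\frac nm,\qquad\frac1n\sum_{j<n}\big|d_j^{\,l}-d_j^{\,l+1}\big|\le Cm^{3/5}. \label{chain}
\end{equation}
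By the first inequality, at most $e^{Cn/m}$ different pairs $(d^{\,l},d^{\,l+1})$ arise from regular sequences.

Fix one such pair, and condition on all the $Y^{l'}$ with $l'\ne l$. The vector $Y^l(j)$ is a sum of two independent vectors, one of them uniform in a cube of side at least $m^{7/10}$. A translation by $w$ therefore changes its law by at most $C|w|m^{-7/10}$ in total variation. By \eqref{chain}, the conditional mean of $\Sigma(d^{\,l})-\Sigma(d^{\,l+1})$ is at most $Cm^{-1/10}$ in absolute value.

McDiarmid's inequality \cite{Mc} concerns a function of independent variables that changes by at most $c_i$ when the $i$-th variable is changed. It bounds the probability of a deviation $s$ from the mean by $2\exp(-2s^2/\sum c_i^2)$. Here there are at most $3nm^{-4/5}$ variables, and $c_i\le Cm^{4/5}/n$. We take $s=m^{-1/20}$ and sum over the pairs. The bound
\[
\big|\Sigma(d^{\,l})-\Sigma(d^{\,l+1})\big|\le Cm^{-1/20}\qquad\text{for all regular }d
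\]
then fails with probability at most $2\exp(Cn/m-cnm^{-9/10})$. For large $l_0$ this is at most $2\exp(-\frac c2m^{1/10})$, because $n\ge m$. Both the bounds and the probabilities are summable in $l$. Adding them over $l_0\le l\le L$, with $l_0$ large, proves the proposition.
\end{proof}

\begin{propiv}
Let $[a,a+\delta]\subset[0,1]$ and $|w|\le\omega_G(\delta)/4$. There is an increasing $2$-Lipschitz map $\alpha$ of $[0,\delta]$ onto $[a,a+\delta]$ such that
\[
\int_0^\delta G(\alpha(t))\,dt=\int_0^\delta G(a+t)\,dt+w .
\]
\end{propiv}

\begin{proof}
Let $I=[a,a+\delta]$, and let $G_I$ be the mean of $G$ on $I$. The vectors $\int_IG\psi$, with $\int_I\psi=0$ and $|\psi|\le1/2$, form a compact convex set. Given a unit vector $e$, let $4\psi$ be the function $\operatorname{sign}(e\cdot(G-G_I))$ minus its mean. Then
\[
e\cdot\int_IG\psi=\frac14\int_I|e\cdot(G-G_I)|\ge\frac{\omega_G(\delta)}4 .
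\]
So the convex set contains $w$, say $w=\int_IG\psi$. Take for $\alpha$ the inverse of $s\mapsto\int_a^s(1+\psi)$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lower}}

\begin{proof}
The nodes are $\eps$-dense, so $|\mathcal Z|\ge c\eps^{-(\nu+1)}$. We may therefore assume that $\delta$ is smaller than any given constant. Since $\omega_G(\delta)\le L_g\delta^2$, we have $\eps\le L_g\delta^{3/2}$, and $\eps$ is small as well. Put $r=\eps\sqrt\delta/4$, and choose $n=2^L$ so that $\ell=T/n$ lies in $[2\delta,4\delta)$. Then $\eps/r\le C\sqrt n$. Let $K$ be as in Proposition ii.

\emph{Step 1: a regular perturbation.} Take any test curve and its function $D$, and set $d_j=D(j\ell)/r$. By Proposition ii(b),
\[
\EE\sum_{l=0}^L(l+1)^{-2}\sum_i\big|d_{(i+1)2^l}-d_{i2^l}\big|^2\le Cn .
\]
Also $|d_0|\le C\sqrt n$. So $d$ is $H$-regular with probability at least $2/3$, for a constant $H$ that depends only on $\nu,\lambda,L_g,M_g$. Let $l_0=l_0(\nu,H)$. As $\delta$ is small, $L\ge l_0$.

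Let $\underline t$ be the largest multiple of $2^{l_0}\ell$ not exceeding $t$. Apply Proposition ii(b) to the multiples of $2^{l_0}\ell$ together with their translates by $s$, and integrate over $0\le s<2^{l_0}\ell$. This gives
\[
\EE\int_0^T|D(t)-D(\underline t)|^2\,dt\le2^{l_0}\ell K\eps^2\le Cr^2 .
\]
By Markov's inequality, there is a realization for which $d$ is $H$-regular and this integral is at most $3Cr^2$. For it, $|D(t)-rd^{\,l_0}_{\lfloor t/\ell\rfloor}|=O(r)$ outside a set of measure $T/8$. Since $K\eps^2\le r$, Proposition ii(a) yields a constant $K'$, independent of the curve, such that
\begin{equation}
\big(t,\ y(t)+rd^{\,l_0}_{\lfloor t/\ell\rfloor},\ \alpha(t)\big)\in\mathcal N:=\mathcal N_K(K'r) \label{hit}
\end{equation}
for all $t\in[0,T)$ outside a set of measure $T/4$. Thus every test curve satisfies \eqref{hit} for some $H$-regular $d$.

\emph{Step 2: a random test curve.} Take $Y$ from Proposition iii. Independently, take $(y_0,a_0)$ uniform in $\{|y_0|\le\frac1{16}\}\times[0,\frac14]$. Put
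\[
\bar\alpha(t)=a_0+t,\qquad\bar y(t)=y_0+\int_0^tG(a_0+s)\,ds,\qquad I_j=\big[j\ell,(j+\tfrac12)\ell\big].
\]
We start at $\bar y(0)+rY_0$ and use the control $\bar\alpha$, modified on each interval $[(j+1)\ell-\delta,(j+1)\ell]$, $j<n$, by Proposition iv with $w=r(Y_{j+1}-Y_j)$. This is possible because $r\le\omega_G(\delta)/4$. As $r|Y_0|\le rn\le C\delta$, we obtain a test curve, and
\[
\alpha=\bar\alpha,\qquad y=\bar y+rY_j\qquad\text{on }I_j .
\]
Let $b_j(w)$ be the proportion of $t\in I_j$ for which $(t,\bar y(t)+rw,\bar\alpha(t))\in\mathcal N$. These functions do not depend on $Y$.

The intervals $I_j$ have total length $T/2$. So \eqref{hit} shows that, for every outcome, some $H$-regular $d$ satisfies $n^{-1}\sum b_j(Y_j+d_j^{\,l_0})\ge1/2$. Proposition iii, applied for fixed $(y_0,a_0)$, gives
\[
\EE\,\frac1n\sum_{j<n}b_j(Y_j)\ge\frac34\cdot\frac38 .
\]
On the other hand, for fixed $t$ and $Y$, the map $(y_0,a_0)\mapsto(\bar y(t)+rY_j,\bar\alpha(t))$ preserves Lebesgue measure. Hence the same expectation is at most $C\operatorname{vol}\mathcal N$. By \eqref{vol}, $|\mathcal Z|\,\eps^2r^{\nu-1}\ge c$, which is the required bound.
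\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
For the upper bounds we use \eqref{count} and Lemma \ref{upper}. We take $h$ of order $\eps$ for \eqref{m1}, and of order $\eps|\log\eps|^{-2}$ for \eqref{m2}.

If $\nu=1$, then $\sigma=2$ and the lower bounds follow from the density of the nodes. Let $\nu\ge2$. We use $g=m_g(1,G(a))$, which belongs to $\mathcal G_0$ when $G$ and its Lipschitz constant are small. Replacing $(g,\lambda,\tau)$ by $(g/m_g,\lambda/m_g,m_g\tau)$ multiplies $u_f$ and $V_f$ by $m_g$. So Lemma \ref{lower} applies, after changing $\eps$ by a constant factor. Let $b>0$ be a small constant. We make two choices of $G$.

\begin{itemize}
\item For \eqref{m1} and \eqref{m2}, take
\[
G_i(a)=b\,\delta\sin(2\pi ia/\delta),\qquad i=1,\dots,\nu-1 .
\]
These functions and the constant $1$ are linearly independent on a period. By compactness and scaling, $\omega_G(\delta)=c\delta^2$ with $c>0$. The condition of Lemma \ref{lower} holds for $\delta=(\eps/c)^{2/3}$. Hence
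\[
N_g(\eps)\ge c'\eps^{-(\nu+1)-(\nu-1)/3}=c'\eps^{-\sigma}.
\]

\item For \eqref{m3}, take the Lipschitz functions
\[
G_i(a)=b\sum_{\substack{m\ge1\\ m\equiv i\ (\mathrm{mod}\ \nu-1)}}m^{-2}\,2^{-m}\dist(2^ma,\ZZ).
\]
Let $e$ be a unit vector and $I$ an interval of length $\delta$. Choose $i$ with $|e_i|\ge\nu^{-1/2}$, and the least $m\equiv i$ with $2^{-m}\le\delta/2$. Then $I$ contains a dyadic interval of length $2^{-m}\ge c\delta$. Let $\psi$ take the values $-1,1,1,-1$ on its four quarters and vanish elsewhere.

The terms of index less than $m$ are affine on this dyadic interval. Those of index greater than $m$ have the same mean on each quarter. So all of them are orthogonal to $\psi$, and for every $s\in\RR$,
\[
\int_I|e\cdot G-s|\ge\Big|\int(e\cdot G-s)\psi\Big|=\frac b8|e_i|\,m^{-2}4^{-m}.
\]
Thus $\omega_G(\delta)\ge c\delta^2|\log\delta|^{-2}$ for small $\delta$. Lemma \ref{lower} with $\delta=C(\eps|\log\eps|^2)^{2/3}$ gives \eqref{m3}.\qedhere
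\end{itemize}
\end{proof}

\subsection{About the choice of the parameters}

\begin{itemize}
\item The proof of Lemma \ref{noise} shows two sources of variance. Drift relative to the mesh contributes $k\delta$ per unit time, and changes of center contribute $k^2/\delta$. They balance at $\delta=\sqrt k$, where the standard deviation is $k^{3/4}$. This explains the choice $h=k^{3/4}$ in \eqref{par}.

\item In terms of the finest spacing $k$, the estimates of Lemma \ref{upper} read $Ck^{3\gamma/4}$ in case (a) and $Ck^{3/4}|\log k|^2$ in case (b), against $Ck^{2\gamma/3}$ in \cite{PAP}. In addition, the spacing $k$ is used in only $\nu-1$ directions.

\item As in \cite{PAP}, the discrete problem is a sequence of stopping problems, one for each level. The obstacle at level $a$ is interpolated from level $a+h$. By \eqref{theta}, each problem is a contraction with factor at most $1-ch$. Solving them from the top level down to precision $h^2$ takes $O(|\mathcal Z|h^{-1}|\log h|)$ operations and adds $O(h)$ to the error.
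\end{itemize}

\section{Example}

Let $\nu=2$, $\lambda>1$ and
\[
\dot y_1=1,\qquad\dot y_2=\alpha .
\]
Here $G(a)=a$ and $\omega_G(\delta)=\delta^2/4$. Lemma \ref{lower} with $\delta=(4\eps)^{2/3}$ and Lemma \ref{upper}(a) give
\[
c\,\eps^{-10/3}\le N_g(\eps)\le C\eps^{-10/3}.
\]
So the best accuracy attainable with $N$ nodes is of exact order $N^{-3/10}$, while the estimate of \cite{PAP} gives $N^{-1/4}$.

In particular, a scheme with $O(k^{-3})$ nodes cannot have accuracy better than $ck^{9/10}$. This is the size of a quasi-uniform discretization with $h=k$. An error bound $C(h+k)\|f\|$ is thus impossible for this linear system, whatever the mesh and the transition probabilities.

The obstruction can be seen directly. Waiting for a time $\delta$ and raising the level by $\delta$ do not commute: the two endpoints differ by $\delta^2$ in the variable $y_2$. A martingale whose size is $\eps$ over a unit time moves by about $\eps\sqrt\delta$ over a time $\delta$. The two quantities agree at $\delta=\eps^{2/3}$, where both equal the spacing $\eps^{4/3}$ of our mesh.

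The table lists the powers of $1/\eps$ in the number of nodes, for $\lambda>L_g$.

\begin{center}
\begin{tabular}{l|cccc}
$\nu$&1&2&3&4\\
\hline
Estimate of \cite{PAP}&$5/2$&$4$&$11/2$&$7$\\
Optimal worst case exponent $\sigma$&$2$&$10/3$&$14/3$&$6$\\
Covering of $Q$&$2$&$3$&$4$&$5$
\end{tabular}
\end{center}

\section{Conclusions}

For periodic monotone control problems with Lipschitz data and $\lambda>L_g$, the optimal worst case exponent for schemes of the form \eqref{sch} is $(4\nu+2)/3$. It is attained with two actions per node and stencils of bounded size. More actions, wider stencils or inconsistent transitions cannot improve it.

We do not know whether the logarithm in \eqref{m2} is needed. For $\lambda\le L_g$, Lemma \ref{upper}(a) improves the known estimate when $g$ does not vanish, but we have not determined the optimal exponent in general. The lower bound concerns schemes of the form \eqref{sch} that are chosen independently of $f$. It makes no assertion about nonmonotone methods or about meshes adapted to the running cost.

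\end{document}
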